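# Fourth-Root Rates for Drift Models on Complex Projective Space

Claude

*Autonomous unpublished manuscript*

## Abstract

ENDOR spectra can be extracted from $B$ drifting batches of measurements by a generalized Fréchet mean on complex projective space. For fixed parameters and known Gaussian noise covariance, this estimator is asymptotically normal with rate $B^{-1/2}$. We determine how far this can be made uniform in the noise.

Over covariances bounded from above, at fixed dimension $N\ge3$ and fixed signal strength, the worst-case rate is exactly $B^{-1/4}$. The unweighted singular value decomposition keeps the rate $B^{-1/2}$. We find both worst-case errors up to absolute constants, and extend the fourth-root lower bound to a recent one-step plug-in estimator. For $N$ and $B$ above an absolute constant, we also find the worst-case error of maximum likelihood with estimated covariance, which does not vanish as $B\to\infty$.

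With known covariance and fixed dimension and signal strength, the central limit theorem, measured in the Hessian norm, is uniform if and only if the bound on the condition number is $o(\sqrt B)$. At and beyond this threshold, an example with constant drift has explicit non-Gaussian limits. In a related example, parametric bootstrap intervals have arbitrarily small asymptotic coverage at any given signal strength.

## 1 Introduction

Electron-nuclear double resonance (ENDOR) spectroscopy is used to measure distances within biomolecules. Its signal is weak, so it is recorded in many batches, over which amplitude and phase drift. The homoscedastic drift model of Pokern et al. [PEH+21] describes each centered batch as an unknown complex multiple of one vector $\kappa\in\mathbb C^N$, plus noise. The real and imaginary parts of the noise have a general $2\times2$ covariance $\Sigma$. The spectrum is a function of $[\kappa]\in\mathbb CP^{N-1}$.

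Wiechers et al. [WZB+23] treat the maximum likelihood estimator (MLE) for known $\Sigma$ as a generalized Fréchet mean. They prove strong consistency and a central limit theorem (CLT), and show that the joint MLE of $([\kappa],\Sigma)$ is inconsistent as a pair.

The closest later work is by Park, Jung, Pokern and Huckemann [PJPH26]. For unknown $\Sigma$, they prove CLTs for the singular value decomposition (SVD) and for a plug-in Fréchet mean, and compare the asymptotic variances. They also prove inconsistency of the joint MLE, and observe bootstrap undercoverage at low signal-to-noise ratio in simulations.

These limit theorems keep $N$ and all parameters fixed. Weighting by $\Sigma^{-1}$ is meant to exploit anisotropic noise, so one would like guarantees that survive strong anisotropy. We answer two questions about this.

The first concerns the size of the error (Section 4). Let $\Sigma\le\mathrm{Id}$ be otherwise arbitrary, let the mean signal energy per batch be at least $s\ge1$, and let $B\ge N\ge3$. The worst-case squared errors have the following orders.

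| Estimator | Squared error |
|---|---|
| Best possible, attained by the SVD | $N/(Bs)$ |
| Fréchet mean with known $\Sigma$ | $\sqrt{N/B}\,/s$ |
| One-step plug-in estimator | at least $\sqrt{N/B}\,/s$ |
| Joint MLE ($N$ above an absolute constant) | $(\sqrt{N/B}+1/N)/s$ |

The first row is the usual rate of principal component analysis, cf. [CMW13], and serves as a benchmark. Theorem 4.1 also gives the dependence on the condition number.

The second question concerns the law of the error for known $\Sigma$ and fixed $N,s$ (Section 5). We show that the normal approximation in the Hessian norm stops being uniform exactly at condition numbers of order $\sqrt B$. In an example we identify the laws that replace it.

The reason for both answers is geometric. Suppose the real channel has noise level $\eta\ll1$ and the imaginary channel has noise level $1$. Whitening turns the complex line $\mathbb C\kappa$ into a real plane. Near a real $\kappa$, moving $\kappa$ by $\eta$ can turn one axis of this plane through an angle of order one. If the phase does not drift, that axis carries almost no signal and follows the noise.

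Slow rates for Fréchet means are known as smeariness [EH19]. There they come from a degenerate Hessian, whereas here the Hessian is bounded below. Closer analogues are the Cauchy limits in unidentified instrumental variable models [Phi89], the drifting parameter sequences of [SS97], and the random matrix limits for weak principal components [PRV20]. In those problems the parameter is weakly identified or unidentified. Here it can be estimated uniformly at rate $B^{-1/2}$. That incidental parameters can harm the MLE goes back to Neyman and Scott [NS48].

### 1.1 Complex and Real Notation

We identify $y\in\mathbb C^N$ with $(\Re y,\Im y)\in\mathbb R^{2N}$. A real $2\times2$ matrix $A$ acts on this space as $A\otimes\mathrm{Id}_N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for real inner products of vectors or matrices.

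For a $2N\times2N$ matrix $X$, let $\operatorname{ptr}X$ be the $2\times2$ matrix of the traces of its four blocks. Then
$$\|\operatorname{ptr}X\|\le\operatorname{rank}(X)\,\|X\|.\tag{1}$$

For unit vectors put $d([\kappa],[\kappa'])=\min_\lambda|\kappa-e^{i\lambda}\kappa'|$. The sine $\delta=(1-|\kappa^*\kappa'|^2)^{1/2}$ satisfies $\delta\le d\le\sqrt2\,\delta$.

Every class has a unit representative $I+i\omega$ with real $I\perp\omega$ and $|\omega|\le|I|$. If $\kappa^T\kappa\ne0$, it is unique up to sign. Its parts are the *spectrum* and the *wave* of the maximum method used in [WZB+23].

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\asymp$ for equality up to such constants. In Section 5, constants may depend on the quantities held fixed.

## 2 Homoscedastic Drift Model

**Definition 2.1 (Centered model).** We observe
$$Y_b=\phi_b\kappa^{(0)}+\epsilon_b\in\mathbb C^N,\qquad b=1,\dots,B,$$
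where $|\kappa^{(0)}|=1$, the $\phi_b\in\mathbb C$ are deterministic, and the pairs $(\Re\epsilon_{b,\nu},\Im\epsilon_{b,\nu})$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma>0$. For $s>0$ and $2\le\chi\le\infty$, let $\Theta(s,\chi)$ be the set of $\theta=(\kappa^{(0)},\phi,\Sigma)$ with
$$\frac1B\sum_b|\phi_b|^2\ge s,\qquad \chi^{-1}\mathrm{Id}\le\Sigma\le\mathrm{Id}.$$
The *worst-case squared error* of an estimator is
$$\mathcal R(\hat\kappa)=\inf\Big\{t:\ \mathbb P_\theta\big(d([\hat\kappa],[\kappa^{(0)}])^2>t\big)\le\tfrac13\ \text{ for all }\theta\in\Theta(s,\chi)\Big\}.$$

Our explicit examples have constant $\phi_b$, so they also satisfy the i.i.d. drift assumption of [WZB+23, PJPH26].

### 2.1 Estimators and Whitening

**Definition 2.2 (Estimators).**

1. The *SVD estimator* $\hat\kappa_{\rm S}$ is a leading unit eigenvector of $B^{-1}\sum_bY_bY_b^*$.
2. The *Fréchet mean* $\hat\kappa_{\rm F}$ minimizes $\sum_b\min_{\varphi\in\mathbb C}|\Sigma^{-1/2}(Y_b-\varphi\kappa)|^2$, with the true $\Sigma$.
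3. The *one-step plug-in estimator* $\hat\kappa_{\rm P}$ of [PJPH26] replaces $\Sigma$ in this criterion by
$$\frac1{B(N-2)}\operatorname{ptr}\sum_b(\Pi_{\rm S}Y_b)(\Pi_{\rm S}Y_b)^T.$$
Here $\Pi_{\rm S}$ projects off a plane in $\mathbb R^N$ containing $\Re\hat\kappa_{\rm S}$ and $\Im\hat\kappa_{\rm S}$, and $\Pi_{\rm S}Y_b$ is read as a vector in $\mathbb R^{2N}$.
4. The *joint MLE* $\hat\kappa_{\rm J}$ comes from maximizing the likelihood over $(\kappa,\phi)$ and all $\Sigma>0$.

Optimizers are global and measurably selected. Where an estimator is undefined, it may take any value.

Multiplying the data by a nonzero complex number changes none of these estimators. We may therefore assume
$$\Sigma=\operatorname{diag}(\eta^2,1),\qquad 1\le\eta^{-2}\le\chi,$$
without leaving $\Theta(s,\chi)$. Put
$$Wy=(\eta^{-1}\Re y,\Im y),\qquad m_b=W(\phi_b\kappa^{(0)}),\qquad z_b=W\epsilon_b\sim\mathcal N(0,\mathrm{Id}_{2N}).$$
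Let $\Pi_\kappa$ be the orthogonal projector onto the plane $L_\kappa=W(\mathbb C\kappa)$, and let $\Pi_\kappa^\perp=\mathrm{Id}-\Pi_\kappa$. The index $0$ refers to $\kappa^{(0)}$.

Each of the estimators 2–4 minimizes a sample Fréchet function
$$\mathcal F_Q(\kappa)=\frac1B\sum_b\min_{l\in L_\kappa}|Q^{1/2}(m_b+z_b-l)|^2,$$
where $Q^{-1}$ is the whitened version of the covariance that it uses. We write $\Delta=Q-\mathrm{Id}$, so that $\Delta=0$ for $\hat\kappa_{\rm F}$.

The noise enters through two quantities. The first is $E=B^{-1}\sum_bz_bz_b^T-\mathrm{Id}$. For the second, project the rows of the matrix $(z_1,\dots,z_B)$ onto the span of $\Re\phi,\Im\phi\in\mathbb R^B$, and let $B\zeta$ be the squared Frobenius norm of the result. By Cauchy–Schwarz,
$$\Big|\frac1B\sum_b\langle v_b,z_b\rangle\Big|\le\Big(\frac\zeta B\sum_b|v_b|^2\Big)^{1/2}\tag{2}$$
whenever the $v_b$ are the images of the $\phi_b$ under one real-linear map, which may be random.

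Put $r=N/B$. With probability at least $0.9$,
$$\zeta\le Cr,\qquad\|\operatorname{ptr}E\|\le C\sqrt r,\qquad\|E\|\le C(\sqrt r+r).\tag{3}$$
Indeed, $\mathbb E\zeta\le4r$, and the entries of $\operatorname{ptr}E$ are centered with variance at most $2r$. The last bound is the standard one for Gaussian sample covariances [Ver18, Theorem 4.6.1].

We also use the following consequence of Chernoff's bound for a chi-square variable $X_k$ with $k\ge1$ degrees of freedom:
$$\mathbb P(X_k\le tk)\le\sqrt{et}.\tag{4}$$

## 3 Perturbation of the sample Fréchet function

Let $\delta(\kappa)$ be the sine between $\kappa$ and $\kappa^{(0)}$, and put
$$D(\kappa)=\frac1B\sum_b|\Pi_\kappa^\perp m_b|^2,\qquad p(\kappa)=\|\Pi_\kappa-\Pi_0\|,\qquad\tau_*=\|E\|+\|\Delta\|.$$
The next lemma is deterministic, so it applies to weights estimated from the data.

**Lemma 3.1.** For all $\kappa$ we have $D(\kappa)\ge s\,\delta(\kappa)^2$, $p(\kappa)\le\min\{1,\delta(\kappa)/\eta\}$, and
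$$\mathcal F_{\rm Id}(\kappa)-\mathcal F_{\rm Id}(\kappa^{(0)})=D(\kappa)+\frac2B\sum_b\langle\Pi_\kappa^\perp m_b,z_b\rangle-\langle\Pi_\kappa-\Pi_0,E\rangle.\tag{5}$$
If $\|\Delta\|\le1/2$, there is a function $\Gamma$ with
$$\tfrac14D(\kappa)-9\zeta\le\mathcal F_Q(\kappa)-\mathcal F_Q(\kappa^{(0)})+\Gamma(\kappa)\le2D(\kappa)+9\zeta,\tag{6}$$
$$\big|\Gamma(\kappa)-\langle\Pi_\kappa-\Pi_0,E+\Delta\rangle\big|\le C\|\Delta\|\,\tau_*\,p(\kappa).\tag{7}$$
In particular, $|\Gamma(\kappa)|\le C\tau_*p(\kappa)$.

*Proof.* The first two bounds follow from $|y|\le|Wy|\le|y|/\eta$ and $p(\kappa)=\|\Pi_\kappa^\perp\Pi_0\|$. Expanding the square gives (5).

Let the columns of $F$ be an orthonormal basis of $L_\kappa$. The summands of $\mathcal F_Q$ are quadratic forms in $m_b+z_b$ with matrix
$$M=Q-QF(F^TQF)^{-1}F^TQ,\qquad\tfrac12\Pi_\kappa^\perp\le M\le\tfrac32\Pi_\kappa^\perp.$$
The signal term lies in $[D/2,3D/2]$. By (2), the mixed term has modulus at most $3\sqrt{D\zeta}\le D/4+9\zeta$. Both vanish at $\kappa^{(0)}$.

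The noise term equals $\operatorname{tr}(Q(\mathrm{Id}+E))-2-g(F)$, where
$$g(F)=\operatorname{tr}\big((F^TQF)^{-1}F^T\tilde EF\big),\qquad\tilde E=Q(\mathrm{Id}+E)Q-Q.$$
This gives (6) with $\Gamma=g(F)-g(F_0)$.

We have $\|\tilde E-E-\Delta\|\le3\|\Delta\|\tau_*$. On orthonormal frames, $(F^TQF)^{-1}-\mathrm{Id}$ has norm and Lipschitz constant at most $C\|\Delta\|$. For $F^T\tilde EF$, both are at most $C\tau_*$. Hence $g(F)-\operatorname{tr}(F^T(E+\Delta)F)$ has Lipschitz constant at most $C\|\Delta\|\tau_*$. Taking principal vectors as bases gives $\|F-F_0\|\le\sqrt2\,p(\kappa)$, and (7) follows. The last claim holds because $\Pi_\kappa-\Pi_0$ has rank at most four. ∎

**Corollary 3.2.** If $\|\Delta\|\le1/2$, every minimizer $\hat\kappa$ of $\mathcal F_Q$ satisfies
$$D(\hat\kappa)\le C\zeta+C\tau_*p(\hat\kappa),\qquad\delta(\hat\kappa)^2\le\frac{C\zeta}s+C\min\Big\{\frac{\tau_*}s,\frac{\tau_*^2}{\eta^2s^2}\Big\}.$$

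*Proof.* Use $\mathcal F_Q(\hat\kappa)\le\mathcal F_Q(\kappa^{(0)})$ in (6). Then insert the bounds on $D$ and $p$ and solve for $\delta$. ∎

## 4 Worst-case errors in the homoscedastic drift model

For $\tau>0$ define
$$\Psi(\tau)=\min\Big\{1,\ \frac rs+\min\Big(\frac\tau s,\frac{\chi\tau^2}{s^2}\Big)\Big\}.$$

**Theorem 4.1 (Worst-case errors).** Let $N\ge3$, $B\ge1$, $s>0$ and $2\le\chi\le\infty$. Then

(i) $\inf_{\hat\kappa}\mathcal R(\hat\kappa)\asymp\mathcal R(\hat\kappa_{\rm S})\asymp\min\{1,\ r/s+r/s^2\}$, whether or not $\Sigma$ is known;

(ii) $\mathcal R(\hat\kappa_{\rm F})\asymp\Psi(\sqrt r)$;

(iii) $\mathcal R(\hat\kappa_{\rm P})\ge c\,\Psi(\sqrt r)$;

(iv) $\mathcal R(\hat\kappa_{\rm J})\asymp\Psi(\sqrt r+1/N)$, provided $N,B\ge N_0$ for an absolute constant $N_0$.

For fixed $N,s$ and $\chi\ge\sqrt B$, part (ii) gives the rate $B^{-1/4}$. As $B\to\infty$, part (iv) leaves a squared error of order $\min\{1,(Ns)^{-1},\chi(Ns)^{-2}\}$ in $[\kappa]$ alone.

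### 4.1 The benchmark and the upper bounds

*Proof of (i).* Put $E_{\rm H}=B^{-1}\sum_b\epsilon_b\epsilon_b^*-(1+\eta^2)\mathrm{Id}$. Then $\|E_{\rm H}\|\le2\|E\|$. Let $\bar s=B^{-1}\sum_b|\phi_b|^2$ and $\delta=\delta(\hat\kappa_{\rm S})$. Compare the unweighted residual sums of squares at $\hat\kappa_{\rm S}$ and $\kappa^{(0)}$. With (2), this gives
$$\bar s\delta^2\le2\sqrt{\bar s\zeta}\,\delta+2\|E_{\rm H}\|\delta,$$
and so $s\delta^2\le4\zeta+8\|E\|\delta$. On the event (3), using $\delta\le1$ if $r>1$, we obtain
$$\delta(\hat\kappa_{\rm S})^2\le C(r/s+r/s^2).\tag{8}$$

The lower bound is a standard use of Fano's inequality. Take $\Sigma=\mathrm{Id}$ and draw the $\phi_b$ independently from $\mathcal N(0,\lambda\mathrm{Id}_2)$ with $\lambda=Cs$. By (4), $\bar s\ge s$ with probability at least $0.99$. The batches are now i.i.d. $\mathcal N(0,\mathrm{Id}+\lambda\Pi_\kappa)$. The Kullback–Leibler divergence between the sample laws at two points with sine $\delta$ is $B\lambda^2\delta^2/(1+\lambda)$.

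Put $t^2=\min\{1/4,\ (N-1)(1+\lambda)/(B\lambda^2)\}$. The ball of radius $t$ in $\mathbb R^{N-1}$ contains at least $e^{4(N-1)}$ points $w_j$ at mutual distance at least $e^{-4}t$. The vectors $\kappa_j=((1-|w_j|^2)^{1/2},w_j)$ are at least as far apart in $d$. Their divergences from the first basis vector $e_1$ are at most $N-1$.

By Fano's inequality, any estimator errs by at least $e^{-4}t/2$ with average probability at least $1/2$. Hence it does so with probability at least $0.49$ for some $\theta\in\Theta(s,\chi)$. ∎

*Proof of the upper bounds in (ii) and (iv).* Work on the event (3). For the joint MLE, Lemma A.1 of the Supplementary Information gives $\|\Delta\|\le C(1/N+1/B)\le1/2$. If $r\le1$, it follows that $\tau_*\le C\sqrt r$ in case (ii), and $\tau_*\le C(\sqrt r+1/N)$ in case (iv). If $r>1$, then $\tau_*\le Cr$ in both cases. Now apply Corollary 3.2. ∎

### 4.2 An example attaining the bounds

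*Proof of the lower bounds in (ii)–(iv).* Let $\hat\kappa$ be the estimator in question. Put $\tau=\sqrt r$ in cases (ii) and (iii), and $\tau=\sqrt r+1/N$ in case (iv). Let
$$\Psi_0=\min\{1,\ \tau/s,\ \chi\tau^2/s^2\}.$$
By (i), it suffices to show $\mathcal R(\hat\kappa)\ge c\Psi_0$ when $\Psi_0>Kr/s$, where $K$ is a large absolute constant.

In that case $Kr<\tau\le\sqrt r+1$, so $r\le2/K$. We can thus make $\tau$ as small as we wish by increasing $K$ and, in case (iv), $N_0$. These two constants are chosen last.

*Step 1: The parameters.* Set
$$s_1=\max\{s,2\tau\},\qquad\eta^{-2}=\min\{\chi,s_1/\tau\}\ge2,\qquad t_0=\frac\tau{s_1\eta^2}\le1.$$
Checking the two possible values of $s_1$ gives
$$\eta^2t_0^2\ge\Psi_0/2,\qquad\tau t_0=s_1\eta^2t_0^2\ge Kr/2.\tag{9}$$
For real $u\perp e_1$, let $\kappa_u$ be the normalization of $e_1+i\eta u$. We choose
$$\kappa^{(0)}=\kappa_{e_2},\qquad\phi_b=\sqrt{s_1},\qquad\Sigma=\operatorname{diag}(\eta^2,1).\tag{10}$$
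On the event (3), Lemmas A.1 and A.2 give $\tau_*\le C\tau$ in all three cases.

Changing $u$ changes only the imaginary part of $e_1+i\eta u$. Therefore
$$D(\kappa_u)\le s_1\eta^2|u-e_2|^2.\tag{11}$$
The plane $L_{\kappa_u}$ has the orthonormal basis
$$a(u)=\frac{(e_1,\eta^2u)}{\sqrt{1+\eta^4|u|^2}},\qquad q(u)=\frac{(-u,e_1)}{\sqrt{1+|u|^2}}.$$
The first two derivatives of these vectors are bounded by absolute constants. Thus $p(\kappa_u)\le C|u-e_2|$, and the function
$$\Lambda(u)=\langle\Pi_{\kappa_u},E+\Delta\rangle$$
has a Hessian of norm at most $C\tau$. Here $\Delta$ is held at its realized value.

The basis also gives
$$\operatorname{ptr}\Pi_{\kappa_u}=\operatorname{diag}\big(1+\sigma(|u|^2),\,1-\sigma(|u|^2)\big),\qquad\sigma(y)=\frac y{1+y}-\frac{\eta^4y}{1+\eta^4y}.$$
Hence
$$\Lambda(u)=\langle\Pi_{\kappa_u},E\rangle+\operatorname{tr}\Delta+\sigma(|u|^2)(\Delta_{11}-\Delta_{22}).\tag{12}$$
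Since $\eta^4\le1/4$, we have $\sigma(1)\ge0.3$ and $\sigma'(1)\ge0.09$.

*Step 2: The gradient.* We claim that, for an absolute $c_1>0$, with probability at least $0.8$ the event (3) holds and
$$p(\hat\kappa)\ge c_1\quad\text{or}\quad|\nabla\Lambda(e_2)|\ge c_1\tau.\tag{13}$$
For $j\ge3$, the last term of (12) does not contribute to $\partial_j\Lambda(e_2)$. With all vectors evaluated at $e_2$,
$$\partial_j\Lambda=\frac2B\sum_b\Big(\langle a,z_b\rangle\langle\partial_ja,z_b\rangle+\langle q,z_b\rangle\langle\partial_jq,z_b\rangle\Big).$$
Here $\partial_ja$ is a multiple of $(0,e_j)$, and $\partial_jq=(-e_j,0)/\sqrt2$.

Condition on the noise at $\nu=1,2$. These $N-2$ derivatives are then independent centered normal variables, with common variance at least $2B^{-2}\sum_b\langle q,z_b\rangle^2$. Two applications of (4) give $|\nabla\Lambda(e_2)|\ge c\sqrt r$ with probability at least $0.9$.

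This proves (13) in cases (ii) and (iii). It also proves it in case (iv) if $N\sqrt r\ge c_0$, for any fixed $c_0>0$.

It remains to treat case (iv) with $N\sqrt r<c_0$ and $p(\hat\kappa)<c_0$. For small $c_0$ and large $N_0$, Lemma A.1 gives
$$N(\Delta_{11}-\Delta_{22})\ge2\sigma(1)-0.1\ge0.5.$$
By (12), $\partial_2\Lambda(e_2)\ge0.09/N-C\sqrt r\ge0.05/N$ if $c_0$ is small. As $\tau\le2/N$ here, (13) follows.

*Step 3: The minimizer has to move.* Suppose that the second alternative in (13) holds. Move from $e_2$ a distance $t=c_2t_0$ along the gradient, and call the resulting point $u$. By (6), (7) and (11),
$$\mathcal F_Q(\kappa_u)-\mathcal F_Q(\kappa^{(0)})\le2s_1\eta^2t^2+Cr-c_1\tau t+C\tau t^2+C\tau^2t.$$
We have $s_1\eta^2t^2=c_2\tau t$, $t\le c_2$ and $r\le2\tau t_0/K$. Choose $c_2$ small, and then $K$ and $N_0$ large. The right side is then at most $-c_1\tau t/2$.

On the other hand, (6) gives
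$$\mathcal F_Q(\hat\kappa)-\mathcal F_Q(\kappa^{(0)})\ge-Cr-C\tau\,p(\hat\kappa).$$
Since $\hat\kappa$ is a minimizer, $p(\hat\kappa)\ge ct_0$ for large $K$. The first alternative in (13) implies this too, because $t_0\le1$.

By Lemma 3.1 and (9), $\delta(\hat\kappa)^2\ge\eta^2p(\hat\kappa)^2\ge c\Psi_0$ with probability at least $0.8$. ∎

**Remark 4.2 (Phase drift protects the estimator).** Let $\lambda$ be the smaller eigenvalue of $B^{-1}\sum_bm_bm_b^T$ on $L_0$. Then $D\ge\lambda p^2$, and Corollary 3.2 gives
$$s\,\delta(\hat\kappa_{\rm F})^2\le C\zeta+C\|E\|^2/\lambda.$$
So the slow rate requires the $\phi_b$ to lie close to one real line in $\mathbb C$.

## 5 The range of the CLT for known $\Sigma$

In this section $N\ge2$ and $s>0$ are fixed, $\hat\kappa=\hat\kappa_{\rm F}$, and $B\to\infty$. Thus $\zeta=O_P(B^{-1})$ and $\|E\|=O_P(B^{-1/2})$.

### 5.1 Non-Gaussian limits for the spectrum $I$

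Fix $|\alpha|<\pi/2$ and a real vector $u_0\perp e_1$. Let $\Sigma=\operatorname{diag}(\eta^2,1)$ with $\eta=\eta_B$, and take the constant signal
$$\phi_b\kappa^{(0)}=\sqrt s\,e^{i\alpha}(e_1+h_{u_0}),\qquad h_u=\eta(\tan\alpha+i)u.\tag{14}$$
Signs of spectra are chosen so that $I_1\ge0$.

The vectors $q(u)$ lie in the $N$-dimensional space $e_1^\perp\oplus\mathbb Re_1$. Let $G$ be drawn from the Gaussian orthogonal ensemble on this space. That is, $G$ is symmetric with independent centered normal entries, of variance two on the diagonal and one above it.

**Theorem 5.1 (Limit laws).** In the model (14), suppose that
$$\gamma_B:=\frac{s\eta^2\sqrt B}{\cos^2\alpha}\to\gamma\in[0,\infty).$$
Then the maximizer
$$U=\operatorname*{arg\,max}_{u\perp e_1}\big\{q(u)^TGq(u)-\gamma|u-u_0|^2\big\}$$
exists, is unique and differs from $u_0$ almost surely, and
$$\eta^{-1}\big(\hat I-I^{(0)},\ \hat\omega-\omega^{(0)}\big)\xrightarrow{\mathcal D}\big((U-u_0)\tan\alpha,\ U-u_0\big).$$
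For $\gamma=0$, $U$ is standard multivariate Cauchy, whatever the value of $u_0$.

For $\gamma>0$ and $\alpha\ne0$, the spectrum itself therefore converges at the exact rate $B^{-1/4}$. With the same signals and the larger noise $\Sigma=\mathrm{Id}$, its error would be $O_P(B^{-1/2})$.

*Proof.* Corollary 3.2 gives $D(\hat\kappa)=O_P(B^{-1/2})$. With probability tending to one we can thus write $[\hat\kappa]=[e_1+\hat h]$, where $\hat h\perp e_1$ and $\hat h=o_P(1)$. Put $\hat u=\Im\hat h/\eta$.

*The noise term.* For any $h\perp e_1$ and $u=\Im h/\eta$, the plane $L_{e_1+h}$ is spanned by
$$(e_1+\Re h,\ \eta\Im h)\quad\text{and}\quad(-u,\ e_1+\Re h)/\sqrt{1+|u|^2}.$$
These vectors are within $|h|$ of the orthonormal pair $(e_1,0)$, $q(u)$. Let $G_B$ be the compression of $\sqrt BE$ to $e_1^\perp\oplus\mathbb Re_1$, so that $G_B\to G$ in law. Uniformly for small $h$,
$$\sqrt B\,\langle\Pi_{e_1+h},E\rangle=\sqrt B\,E_{11}+q(u)^TG_Bq(u)+O_P(|h|).\tag{15}$$

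*The signal term.* By definition,
$$D(e_1+h)=s\min_{\varphi\in\mathbb C}\big\{|W((e^{i\alpha}-\varphi)e_1)|^2+|W(e^{i\alpha}h_{u_0}-\varphi h)|^2\big\}.$$
Since $e^{i\alpha}h_u=i\eta u/\cos\alpha$, the choice $\varphi=e^{i\alpha}$ gives
$$\sqrt B\,D(e_1+h_u)\le\gamma_B|u-u_0|^2.\tag{16}$$

At $\hat h$, the minimizing $\varphi$ satisfies $\varphi=e^{i\alpha}+o_P(1)$ and $\Re(\varphi\hat h)=o_P(\eta)$. Solving the second relation for $\Re\hat h$ gives
$$\frac{\Re\hat h}\eta=\hat u\tan\alpha+o_P(1+|\hat u|),\qquad\frac{\Im(\varphi\hat h)}\eta=\frac{\hat u}{\cos\alpha}+o_P(1+|\hat u|).\tag{17}$$
Consequently
$$\sqrt B\,D(\hat\kappa)\ge\gamma_B\big|\hat u-u_0+o_P(1+|\hat u|)\big|^2.$$
The left side is $O_P(1)$. Hence $\gamma_B|\hat u|^2=O_P(1)$, and
$$\sqrt B\,D(\hat\kappa)\ge\gamma_B|\hat u-u_0|^2-o_P(1).\tag{18}$$

*Passing to the limit.* By (2), the mixed term in (5) is $O_P(B^{-3/4})$ at $\hat\kappa$. The same holds at $e_1+h_u$, uniformly for bounded $u$. Put
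$$\Xi_B(u)=q(u)^TG_Bq(u)-\gamma_B|u-u_0|^2.$$
Then (5), (15), (16) and (18) show that, for every fixed $t$,
$$\Xi_B(\hat u)\ge\sup_{|u|\le t}\Xi_B(u)-o_P(1).\tag{19}$$

Let $\gamma>0$. Both $\hat u$ and the maximizers of $\Xi_B$ are tight. The limit process is continuous and tends to $-\infty$. Its increments have variance
$$2\|q(u)q(u)^T-q(u')q(u')^T\|_F^2>0\qquad(u\ne u').$$
A continuous Gaussian process on $\mathbb R^{N-1}$ with nondegenerate increments has at most one maximizer almost surely [KP90, Lemma 2.6]. The argmax theorem [vdVW96, Theorem 3.2.2] now gives $\hat u\to U$ in law.

Let $\gamma=0$. The top eigenvalue of $G$ is almost surely simple, and its eigenline is uniformly distributed. This line is therefore spanned by $q(U)$ for a unique $U$, which is standard Cauchy. Letting $t$ grow in (19) gives
$$q(\hat u)^TG_Bq(\hat u)\ge\lambda_{\max}(G_B)-o_P(1),$$
and again $\hat u\to U$ in law.

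In both cases $U\ne u_0$, because the gradient of $q^TGq$ at $u_0$ is almost surely nonzero.

Finally, $(e_1+h)^T(e_1+h)=1+O(|h|^2)$. The representative $I+i\omega$ of $[e_1+h]$ is thus $e_1+h+O(|h|^2)$. Together with (17), this proves the theorem. ∎

### 5.2 The threshold for a uniform CLT

We return to general parameters and use the chart of [WZB+23, Section 4.2]. That is, we write $[\hat\kappa]=[\kappa^{(0)}+\hat h]$ with $\hat h$ in the complex orthogonal complement of $\kappa^{(0)}$, and set $\hat h=0$ if this is impossible.

For $h$ in this complement, let $A_h$ map $W(\varphi\kappa^{(0)})$ to $W(\varphi h)$ for all $\varphi\in\mathbb C$, and let it vanish on $L_0^\perp$. Put $T_h=\Pi_0^\perp A_h$ and
$$H(h)=\frac1B\sum_b|T_hm_b|^2,\qquad V(h)=H(h)+\|T_h\|_F^2.$$
We identify these real quadratic forms with their matrices.

The expansion below shows that $2H$ is the expected Hessian of $\mathcal F_{\rm Id}$ and that $4V/B$ is the covariance of its gradient. Hence $\mathfrak G=H^{-1}VH^{-1}$ is the covariance in the CLT of [WZB+23], evaluated at the empirical law of the drift.

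**Definition 5.2.** Put $v^2=\operatorname{tr}(H\mathfrak G)$. The CLT *holds in the Hessian norm* along a sequence of parameters if the bounded Lipschitz distance between
$$\text{the law of }\ v^{-1}\sqrt B\,H^{1/2}\hat h\qquad\text{and}\qquad\mathcal N\big(0,\ v^{-2}H^{1/2}\mathfrak GH^{1/2}\big)$$
tends to zero.

The normal law here has total variance one. If $H$ and $V$ converge to positive definite limits, the definition is the ordinary CLT.

**Theorem 5.3 (Uniform CLT).** Let $N$ and $s$ be fixed. The CLT holds in the Hessian norm along every sequence $\theta_B\in\Theta(s,\chi_B)$ if and only if $\chi_B=o(\sqrt B)$.

*Proof. Sufficiency.* We have $H(h)\ge s|h|^2$ and $\|T_h\|_F^2\le2\chi_B|h|^2$. Hence $1\le v^2\le2N(1+2\chi_B/s)$. Define the linear form
$$\ell(h)=\frac1B\sum_b\langle T_h(m_b+z_b),z_b\rangle.$$
Insert Lemma B.1 into (5), and use (2) and $\operatorname{tr}T_h=0$. For $|h|\le\eta/2$ this gives
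$$\big|\mathcal F_{\rm Id}(\kappa^{(0)}+h)-\mathcal F_{\rm Id}(\kappa^{(0)})-H(h)+2\ell(h)\big|\le C\Big(\frac{|h|}\eta+\frac{\chi_B\|E\|}s\Big)\big(H(h)+\zeta\big).\tag{20}$$

Given the $\Pi_0z_b$, the form $\sqrt B\,\ell$ is centered Gaussian with variance
$$\hat V(h)=\frac1B\sum_b|T_h(m_b+z_b)|^2.$$
We have $\mathbb E\hat V=V$. Applying (2) to each row of $T_h$ gives $|\hat V-V|\le(\sqrt\zeta+\|E\|)V$. Therefore $\sqrt B\,V^{-1/2}\ell\to\mathcal N(0,\mathrm{Id})$.

The matrix $v^{-1}H^{-1/2}V^{1/2}$ has Frobenius norm one. So $h_*=H^{-1}\ell$ satisfies the required normal approximation. Moreover $\mathbb EH(h_*)=v^2/B$.

This identity and Corollary 3.2 show that $|h_*|^2/\eta^2$ and $|\hat h|^2/\eta^2$ are both $O_P(\chi_B^2/B)=o_P(1)$. Also $\chi_B\|E\|=o_P(1)$. Since $h_*$ minimizes $H-2\ell$, applying (20) at $\hat h$ and $h_*$ gives
$$H(\hat h-h_*)\le o_P(1)\big(H(\hat h)+H(h_*)+\zeta\big).$$
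Using $H(\hat h)\le2H(\hat h-h_*)+2H(h_*)$, we obtain $H(\hat h-h_*)=o_P(v^2/B)$, as required.

*Necessity.* If $\chi_B\ne o(\sqrt B)$, then along a subsequence we can take $\eta^{-2}=c\sqrt B\le\chi_B$. Use (14) with $\alpha=0$ and $u_0=0$, so that $\gamma\in(0,\infty)$. For $\kappa^{(0)}=e_1$,
$$\|T_h\|_F^2=2|\Re h|^2+(\eta^2+\eta^{-2})|\Im h|^2.\tag{21}$$
Here $H(h)=s(\eta^{-2}|\Re h|^2+|\Im h|^2)$, so $v^2\sim(N-1)/(s\eta^2)$.

By the proof of Theorem 5.1, the imaginary part of $v^{-1}\sqrt B\,H^{1/2}\hat h$ converges to $\gamma U/\sqrt{N-1}$. The normal approximation predicts $\mathcal N(0,\mathrm{Id}/(N-1))$. But comparison with $u=0$ gives $\gamma|U|^2\le2\|G\|$. Thus $\mathbb P(|U|>t)\le Ce^{-ct^4}$, and the two laws differ. ∎

### 5.3 The parametric bootstrap

The confidence bands in [WZB+23] come from simulating the fitted model, after a multiplicative correction of the fitted drift. We consider the version with known $\Sigma$ and a fixed correction factor $\varrho>0$. It draws
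$$Y_b^\star=\varrho\,\hat\phi_b\hat\kappa+\epsilon_b^\star,$$
where $\hat\phi_b$ is the weighted least squares coefficient and $\epsilon_b^\star$ is fresh noise, and then recomputes the Fréchet mean.

**Corollary 5.4 (Undercoverage).** Fix $N\ge2$, $s>0$, $\varrho>0$, $0<\alpha<\pi/2$ and a nominal level in $(0,1)$. Let
$$\kappa^{(0)}=e_1,\qquad\phi_b=\sqrt s\,e^{i\alpha},\qquad\Sigma=\operatorname{diag}(1/\chi,1),$$
with fixed $\chi\in[2,\infty)$. For any real $w\notin\mathbb Re_1$, the coverage of the equal-tailed basic or percentile bootstrap interval for $w^TI^{(0)}$ converges as $B\to\infty$. The limit is at most $C/\chi$, with $C$ independent of $\chi$.

*Proof.* The forms $H$ and $V$ split into $N-1$ identical forms $H_2,V_2$ on $\mathbb C$, where
$$H_2(x+iy)=s\chi(x\cos\alpha-y\sin\alpha)^2+s(x\sin\alpha+y\cos\alpha)^2.$$
By (21), $V_2\ge H_2+\chi y^2$. In particular, $V_2\ge c\chi\,\mathrm{Id}$.

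By Theorem 5.3 and the delta method, $\sqrt B(\hat I-I^{(0)})$ has a centered normal limit with covariance $g^2(\mathrm{Id}-e_1e_1^T)$, where
$$g^2=(H_2^{-1}V_2H_2^{-1})_{11}\ge\chi\,(H_2^{-1})_{21}^2=\frac{\chi(1-\chi^{-1})^2\sin^2\alpha\cos^2\alpha}{s^2}.$$

The whitened fitted values $\Pi_{\hat\kappa}(m_b+z_b)$ have empirical second moment converging to $m_1m_1^T+\Pi_0$. So in the bootstrap model the two forms converge in probability to
$$H^\star=\varrho^2V,\qquad V^\star=\varrho^2V+V-H\le(1+\varrho^2)V.$$
Apply Theorem 5.3 conditionally, along almost surely convergent subsequences. The bootstrap law has a normal limit of the same shape, with
$$g_\star^2\le(1+\varrho^2)\varrho^{-4}\,(V_2^{-1})_{11}\le C/\chi.$$
If $z$ is the nominal normal quantile, the coverage tends to $\mathbb P(|\mathcal N(0,1)|\le zg_\star/g)\le C/\chi$. ∎

The noise in $\hat\phi_b$ gives the simulated data a phase drift that the real data lack. As Remark 4.2 explains, this makes the simulated estimator too stable.

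## 6 Outlook

The examples need a stable phase only relative to the noise ellipse. This occurs naturally in the heteroscedastic model of [WZB+23, Section 6], where phase noise is perpendicular to the echo $\psi_b$.

Suppose there that the receiver noise is isotropic and that $|\psi_b|$ and $\phi_b/\psi_b$ are constant. Multiplying each centered batch by $\bar\psi_b/|\psi_b|$ gives constant drift and constant diagonal covariance. For spectra of the form (14), Theorem 5.1 therefore also describes weighted least squares with the true batch covariances, however much the echo phase drifts.

Three questions remain open. We have no matching upper bound for the plug-in estimator. Theorem 5.3 does not assert normality after full standardization by $\mathfrak G^{-1/2}$. Finally, our results concern global optimizers, while the alternating algorithms used in practice may stop at local ones.

# Supplementary Information

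## A Technical Lemmas for estimated covariances

**Lemma A.1.** Let $N,B\ge N_0$. On the event (3), the joint MLE exists and its weight satisfies $\|\Delta\|\le C(1/N+1/B)$. If moreover $N\sqrt r\le1$, then
$$\|N\Delta-\operatorname{ptr}\Pi_0\|\le C\big(p(\hat\kappa_{\rm J})+N\sqrt r+N^{-1/2}\big).$$

*Proof.* For a candidate $(\kappa,\phi')$, let $S(\kappa,\phi')$ be the $2\times2$ second moment matrix of the $BN$ whitened residuals. Maximizing the likelihood amounts to minimizing $\det S$, and then $Q^{-1}=S$.

For a unit vector $w\in\mathbb R^2$, let $Z_w$ be the $B\times N$ matrix of the $w$-components of the whitened noise. The corresponding residual matrix differs from $Z_w$ by a matrix of rank at most four, since the rows of the difference lie in the span of the real and imaginary parts of $\kappa$ and $\kappa^{(0)}$. By the Eckart–Young theorem,
$$w^TSw\ge\frac{\|Z_w\|_F^2-4\|Z_w\|^2}{BN}\ge1-\frac{\|\operatorname{ptr}E\|+4+4\|E\|}N\ge1-\varepsilon,$$
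where $\varepsilon=C(1/N+1/B)$.

Since $\operatorname{tr}S\to\infty$ as $|\phi'|\to\infty$, the minimum of $\det S$ is attained. At the true parameters, $\det S\le(1+\varepsilon)^2$. At a minimizer, both eigenvalues of $S$ therefore lie in $[1-\varepsilon,\ (1+\varepsilon)^2/(1-\varepsilon)]$. This proves the first claim.

Now let $N\sqrt r\le1$. Then $\tau_*\le C/N$, and $D(\hat\kappa_{\rm J})\le C/N$ by Corollary 3.2. Let $F$ be an orthonormal frame of the fitted plane, and put $R=\mathrm{Id}-F(F^TQF)^{-1}F^TQ$. The residuals are $R(m_b+z_b)$, so
$$NQ^{-1}=\operatorname{ptr}\Big(\frac1B\sum_bR(m_b+z_b)(m_b+z_b)^TR^T\Big).$$
We bound the parts of the right side with (1).

- Since $RF=0$, we have $B^{-1}\sum_b|Rm_b|^2\le C/N$. The three matrices involving the $m_b$ thus have rank at most two and norm at most $CN^{-1/2}$.
- The matrix $RER^T$ contributes at most $CN\sqrt r$.
- The matrix $R-\Pi_0^\perp$ has rank at most four and norm at most $p(\hat\kappa_{\rm J})+C/N$. Hence $\operatorname{ptr}(RR^T)$ is within $C(p(\hat\kappa_{\rm J})+1/N)$ of $N\,\mathrm{Id}-\operatorname{ptr}\Pi_0$.

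The left side is $N\,\mathrm{Id}-N\Delta+O(1/N)$, which proves the second claim. ∎

**Lemma A.2.** Consider the parameters (10) with $\tau=\sqrt r$, and let $r$ be below a small absolute constant. On the event (3), the weight of the plug-in estimator satisfies $\|\Delta\|\le C\sqrt r$.

*Proof.* All $m_b$ equal one vector $m$. The mean noise $\bar\epsilon=B^{-1}\sum_b\epsilon_b$ satisfies $|W\bar\epsilon|^2=\zeta\le Cr$. Since $\Pi_{\rm S}$ commutes with $W$, Definition 2.2 and (1) give
$$\|Q^{-1}-\mathrm{Id}\|\le2\|E\|+|\Pi_{\rm S}m|^2+2|\Pi_{\rm S}m|\sqrt\zeta.$$
It suffices to show $|\Pi_{\rm S}m|^2\le C\sqrt r$. Recall that $\eta^{-2}\le s_1/\sqrt r$.

If $s_1\le1$, then (8), applied with $s_1$, gives
$$|\Pi_{\rm S}m|^2\le s_1\eta^{-2}\delta(\hat\kappa_{\rm S})^2\le C\eta^{-2}r/s_1\le C\sqrt r.$$

If $s_1>1$, then by (8) we can choose the phase so that $\beta=(\kappa^{(0)})^*\hat\kappa_{\rm S}\in[1/2,1]$. The eigenvector equation says that
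$$\big(s_1\beta+\sqrt{s_1}\,\bar\epsilon^{\,*}\hat\kappa_{\rm S}\big)\kappa^{(0)}+\sqrt{s_1}\,\beta\,\bar\epsilon+E_{\rm H}\hat\kappa_{\rm S}$$
is a multiple of $\hat\kappa_{\rm S}$. The coefficient of $\kappa^{(0)}$ is $s_1\beta\,(1+O(\sqrt{r/s_1}))$. Dividing by it and applying $\Pi_{\rm S}$ gives
$$\big|\Pi_{\rm S}\big(\kappa^{(0)}+\bar\epsilon/\sqrt{s_1}\big)\big|\le C\sqrt r/s_1.$$
Therefore $|\Pi_{\rm S}m|^2\le2\zeta+C\eta^{-2}r/s_1\le C\sqrt r$. ∎

## B Technical Lemma for the CLT

**Lemma B.1.** Let $h\perp\kappa^{(0)}$ with $|h|\le\eta/2$, and write $\Pi_h=\Pi_{\kappa^{(0)}+h}$. Then
$$\|\Pi_h-\Pi_0-T_h-T_h^T\|\le C|h|^2/\eta^2,$$
and, for every $m\in L_0$,
$$|\Pi_h^\perp m+T_hm|\le2\,\frac{|h|}\eta\,|T_hm|.$$

*Proof.* Let $I+i\omega$ represent $[\kappa^{(0)}]$ as in Section 1.1, and put $\mu=\max\{\eta,|\omega|\}$. Since $|\Re(\varphi\kappa^{(0)})|\ge|\varphi||\omega|$, we have $|W(\varphi\kappa^{(0)})|\ge|\varphi|\mu/\eta$. Hence $\|A_h\|\le|h|/\mu\le1/2$.

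With an orthonormal frame $F_0$ of $L_0$, we have $\Pi_h=X(X^TX)^{-1}X^T$ for $X=F_0+A_hF_0$. Taylor expansion at $F_0$ gives the first claim.

For $m\in L_0$, the vector $m+A_hm$ lies in the range of $\Pi_h$. Thus $\Pi_h^\perp m=-\Pi_h^\perp A_hm$. It follows that $\|\Pi_h-\Pi_0\|\le|h|/\mu$ and
$$\Pi_h^\perp m+T_hm=(\Pi_h-\Pi_0)A_hm.$$
It remains to show $|A_hm|\le(2\mu/\eta)|T_hm|$.

Consider $J=W\big(\mathrm{Id}-\kappa^{(0)}(\kappa^{(0)})^*\big)W^{-1}$. It fixes $A_hm$ and annihilates $L_0$, so $A_hm=JT_hm$. Its diagonal blocks have norm at most one. Its off-diagonal blocks are $\eta^{-1}$ and $-\eta$ times the matrix $\omega I^T-I\omega^T$, whose norm is at most $|\omega|$. Hence $\|J\|\le1+|\omega|/\eta\le2\mu/\eta$. ∎
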